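# Fundamental Limits of Road Tracking Beyond the Tree: One Threshold, and Entropy Criteria for the Order of the Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

Yuille and Coughlan analysed Bayesian road tracking on a tree, where a hypothesis that leaves the road never returns, and asked how much this approximation matters. We study this question when the road is a random walk, with known start, on an arbitrary countable group. We assume independent Gaussian filter responses and a step distribution with finite Rényi entropy of some order below one (finite support suffices).

We prove that there is always a single threshold, located by an order parameter $K_\infty$. Below it the road can be neither reliably detected nor tracked. Above it, detection errors are exponentially small and a positive fraction of the road can be recovered. In particular, the thresholds of strong and very strong disorder coincide for the corresponding directed polymers.

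We then ask whether accuracy jumps at the threshold, as it does on the tree. Let $H_n$ be the entropy of the road's position after $n$ steps. There is no jump at a positive threshold if $H_n=o(\sqrt{n\log\log n})$. There is a jump if $H_n$ grows linearly. There is also a jump if $H_n$ grows regularly with an exponent above $1/2$ and an equipartition condition holds. In an explicit family with regular entropy growth there is a jump as soon as $H_n\gg\sqrt{n\log\log n}$, so this scale cannot be improved.

**Index Terms:** (i) Bayesian inference, (ii) Phase transitions, (iii) Curve tracking, (iv) Random walks on groups.

## 1 Introduction

A Bayesian model of a vision task supplies a distribution over problem instances, so one can ask how well any algorithm can perform on it. Yuille and Coughlan [1] asked this of the road tracker of Geman and Jedynak [2]. They derived an order parameter $K$ which weighs the edge cues against the number of competing paths. Their paths form a tree, and they suggested that the main effect of allowing paths to rejoin would be to shift $K$.

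Is there still one threshold when paths can rejoin? Or can there be a range of contrasts in which we know that a road is present but cannot follow it? Does the road appear suddenly or gradually? Which property of the geometry decides?

The tree itself is well understood. Its threshold follows from the work of Kahane and Peyrière [3], see also [4], and the accuracy jumps there from zero to one [5]. On lattices the likelihood ratio is the partition function of a directed polymer [4],[5],[6]. Junk and Lacoin [7],[8] proved that there is a single threshold for walks on $\mathbb Z^d$ with polynomially decaying step tails. They allow more general noise than we do, but their argument relies on polynomial volume growth. For simple random walk in $d\ge3$ the transition is of infinite order [9], with quantitative bounds in [10]. Polymers on other graphs are studied in [11].

We treat all these geometries together by letting the road be a random walk on a group. Under the assumptions of section (3) we prove three results.

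(I) There is a single threshold on every group (Theorem 1). No condition on volume growth is needed.

(II) At a positive threshold the accuracy rises continuously from zero if $H_n=o(\sqrt{n\log\log n})$ (Theorem 2).

(III) The accuracy jumps if $H_n$ is linear, or if it has regular growth of exponent above $1/2$ and satisfies an equipartition condition. For walks that flip bits independently and have regular entropy growth, $H_n\gg\sqrt{n\log\log n}$ suffices (Theorem 3).

Comparing a boundary cost with noise of size $\sqrt n$ is the idea of Imry and Ma [12], made rigorous by Aizenman and Wehr [13]. The closest precedent for (II) and (III) is Lacoin's theorem [14] on pinning models in which a loop of length $n$ has the deterministic cost $n^\zeta$. There the transition is of first order exactly when $\zeta>1/2$. In our problem the costs are random, they depend on the road, and the loops see noise of their own.

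Section (2) outlines the arguments. Sections (3) and (4) set up the model and the tools. Section (5) proves (I), and section (6) proves (II) and (III). Section (7) gives examples and limitations.

## 2 Technical Overview

This section is only a guide to the proofs.

We follow the total reward of the hypotheses that currently end on the road. Suppose the road is detectable but this reward has no positive drift. Then the reward must make deep dips and recover from them. We show that recovery from depth $x$ requires order $x$ contacts with the road, and each contact profits from an increase in contrast. Dips occur at every scale, so a small increase in contrast turns a reward $a$ into $a\log a$. Repeating this produces more reward than a process without drift can have. The use of two nearby parameters to improve a weak bound is in the spirit of Menshikov's theorem for percolation [15].

For the order of the transition, note that a hypothesis can leave the road and rejoin it $n$ steps later at a cost of about $H_n$. At the threshold, the reward for staying on the road fluctuates by about $\sqrt n$. By the law of the iterated logarithm, every point lies in arbitrarily long stretches which are worth bypassing if $H_n\ll\sqrt{n\log\log n}$. Otherwise we expect long bypasses to be rare.

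## 3 Mathematical Formulation of Roads that can Rejoin

Let $G$ be a countable group and $\mu$ a probability on $G$, not a point mass. We assume throughout that

$$\sum_g\mu(g)^{1-\delta}<\infty\quad\text{for some }\delta\in(0,1).\tag{1}$$

The road is $X_n=\xi_1\cdots\xi_n$, where the steps are independent with law $\mu$ and $X_0$ is the identity. Its position has law $\mu^n$ and entropy $H_n$. The sequence $H_n$ is nondecreasing and concave [16], and $h=\lim H_n/n$ is the *Avez entropy*. The tree of [1] corresponds to a free group with $\mu$ supported on $Q$ free generators.

For each $k\ge1$ and $x\in G$ we observe

$$Y_{k,x}=\beta\,1\{x=X_k\}+g_{k,X_k^{-1}x},$$

where the $g$'s are independent standard Gaussians, independent of the road. We call $\beta$ the *contrast* and put $\lambda=\beta^2$. The *layers* $(\xi_k,g_{k,\cdot})$ are i.i.d. We use the same layers for all contrasts, and stopping times refer to their filtration. We write $P,E$ for this ensemble and $P_0,E_0$ for an image without a road.

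A path $\gamma$ over the times $s,\dots,t$ has *weight*

$$\prod_{k=s+1}^t\mu(\gamma_{k-1}^{-1}\gamma_k)\,e^{\beta Y_{k,\gamma_k}-\lambda/2}.$$

Let $W_n(x)$ be the total weight of paths from $(0,X_0)$ to $(n,x)$, and let $W_n=\sum_xW_n(x)$. Then $W_n$ is the likelihood ratio of $P$ to $P_0$. The pair $(X_n,Y)$ has density $W_n(x)$ with respect to counting measure times $P_0$.

A *contact* is a time at which $\gamma_k=X_k$. The *accuracy* $q_n$ is the expected fraction of the times $1,\dots,n$ at which a sample from the posterior is in contact. The best expected fraction of positions that any estimator can get right lies between $q_n$ and $\sqrt{q_n}$.

Let $Z(s,t)$ be the total weight of paths from $(s,X_s)$ to $(t,X_t)$, with $Z(s,s)=1$. Normalizing these weights gives the *pinned posterior* on $(s,t]$. Define the *reward* $L(s,t)=\log Z(s,t)$ and its mean $a_n=EL(0,n)$. The reward depends only on the layers in $(s,t]$, and

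$$L(s,u)\ge L(s,t)+L(t,u),\qquad s\le t\le u.\tag{2}$$

Our order parameter and threshold are

$$K_\infty(\lambda)=\lim_n\frac{a_n}n=\sup_n\frac{a_n}n,\qquad\lambda_c=\max\{\lambda\ge0:K_\infty(\lambda)\le0\}.$$

**Lemma 1.** *The functions $E\log W_n$ and $a_n$ are convex and nondecreasing in $\lambda$. The first has derivative $nq_n/2$. The derivative of the second is half the expected number of contacts of the pinned posterior on $(0,n]$. Also $a_n=-H_n$ at $\lambda=0$.*

*Proof.* In terms of mutual information,

$$E\log W_n=\frac{n\lambda}2-\mathrm{MI}(X;Y),\qquad a_n=\frac{n\lambda}2-H_n-\mathrm{MI}(X;Y\mid X_n).$$

In a Gaussian channel, the derivative of mutual information in $\lambda$ is half the minimum mean square error [17], and this error is nonincreasing. For the indicator vector of the road, the error is $n$ minus the expected number of contacts. ∎

Thus $K_\infty$ is convex and nondecreasing, with $K_\infty(0)=-h$ and $K_\infty\ge a_1=\lambda/2-H_1$. In particular $\lambda_c\le2H_1$.

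The order parameter of [1], in natural units, is $K=-2\log EZ(0,1)^{-1/2}$. Jensen's inequality gives $K\le a_1\le K_\infty$. So $K>0$ is sufficient for tracking in every geometry, although it is not necessary.

## 4 Contacts and Loops

A *loop* is the part of a path between two consecutive contacts. Let $A(s,t)$ be the total weight of loops from $s$ to $t$, including the response at time $t$. Define the *information*

$$i(s,t)=-\log\mu^{t-s}(X_s^{-1}X_t).$$

It is nonnegative and subadditive, with mean $H_{t-s}$. Constants $c,C>0$ may change from line to line.

**Lemma 2.** *For $a,x\ge0$ and $[s',t']\subset[s,t]$:*

*(i) $P(L(s,t)\le-i(s,t)-a)\le e^{-a}$.*

*(ii) $E[A(s,t)\mid X]\le e^{\lambda-i(s,t)}$.*

*(iii) $E[e^{-i(s,t)};\,i(s',t')\ge x]\le e^{-x}$.*

*Proof.* The density of $(X_n,Y)$ gives $E[\mu^n(X_n)/Z(0,n)]=1$, which proves (i). The factor $e^{\beta Y-\lambda/2}$ has mean $1$ off the road and $e^\lambda$ on it, which proves (ii).

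For (iii), $e^{-i(s,t)}$ is the conditional probability that an independent walk has the same increment over $(s,t]$. Fix that walk, and fix the steps of $X$ outside $(s',t']$. Agreement then forces one value of $X_{s'}^{-1}X_{t'}$. If that value has information at least $x$, its probability is at most $e^{-x}$. ∎

**Lemma 3.** *If $K_\infty\le0$, then $EL(0,\kappa)\le0$ for every integrable stopping time $\kappa\ge1$.*

*Proof.* The negative part of $L(0,\kappa)$ is integrable by (2) and Wald's identity. Repeat the stopping rule on successive layers. By Kingman's theorem $L(0,n)/n\to K_\infty$ almost surely. Then (2) and the law of large numbers give $EL(0,\kappa)\le K_\infty E\kappa$. ∎

To compare contrasts $0<\beta<\beta'$, we mark quantities at $\beta'$ with a prime. We write $W^+,Z^+,L^+$ for the quantities obtained by applying the weights of contrast $\beta$ to the image of contrast $\beta'$. This multiplies the $\beta$-weight of a path by $e^u$ for each contact, where $u=\beta(\beta'-\beta)$.

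**Lemma 4.** *$P(\sup_kW_k^+/W_k'\ge e^a)\le e^{-a}$ and $E[Z^+(0,k)/Z'(0,k)]=1$.*

*Proof.* The ratio $W^+/W'$ is a nonnegative martingale of mean one in the filtration of the $\beta'$-image, so Doob's inequality applies. The second expectation equals $\sum_xE_0W_k^+(x)=1$. ∎

## 5 The Threshold: Can the road be found?

**Theorem 1.** *Assume (1).*

*(a) If $\lambda<\lambda_c$, then $\sup_nW_n<\infty$ $P$-almost surely. No sequence of tests has both error probabilities tending to zero, and $q_n\to0$.*

*(b) If $\lambda>\lambda_c$, then $E_0W_n^{1-s}$ decays exponentially for some $s\in(0,1)$. So do both error probabilities of the likelihood ratio test. Moreover*

$$\liminf_nq_n\ge\frac{2K_\infty(\lambda)}{\lambda-\lambda_c}>0.\tag{3}$$

In the language of polymers, (a) is weak disorder and (b) is very strong disorder. The main work is in (a).

Let $\pi$ be the probability that two independent walks meet at some positive time. Then $\sum_tEA(0,t)=e^\lambda\pi$.

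Let $U(s,k)$ be the weight up to time $k$ of paths that start at $(s,X_s)$ and have no further contact. It is a supermartingale in $k$, with $U(s,s)=1$. Splitting paths at their last contact gives $W_k=\sum_{s\le k}Z(0,s)U(s,k)$. Optional stopping therefore shows, for any stopping time $\tau$,

$$P\Big(\sup_k\sum_{s\le k,\ s<\tau}Z(0,s)U(s,k)\ge b\Big)\le\frac1b\,E\sum_{s<\tau}Z(0,s).\tag{4}$$

If $e^\lambda\pi<1$ we may take $\tau=\infty$, and then $\sup W<\infty$ almost surely.

Call a contrast *marginal* if $K_\infty\le0$, $P(\sup W=\infty)>0$ and $e^\lambda\pi>1$. We will show that an interval of contrasts cannot all be marginal.

### 5.1 Excursions: How deep does the reward fall?

Put $\tau_0=0$, and let $\tau_j$ be the first $k>\tau_{j-1}$ with $L(\tau_{j-1},k)\ge1$. These times cut the layers into i.i.d. *excursions*. Write $\tau=\tau_1$. The *depth* of the first excursion is $d=-\min_{k\le\tau}L(0,k)$. Let $p(x)=P(d\ge x)$, and let $\kappa_x$ be the exit time of $L(0,\cdot)$ from $(-x,1)$.

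Part (i) of the next lemma corresponds to the localization step of [7],[8]. Our proof is different.

**Lemma 5.** *At a marginal contrast:*

*(i) $\sup_kL(0,k)=\infty$ almost surely, so $\tau$ and $d$ are finite.*

*(ii) There is $C_1$ such that $P(\max_{k\le\tau_v}\log W_k\ge C_1v)\le e^{-v}$ for all $v\ge1$.*

*(iii) $E\kappa_x\le C_\epsilon e^{\epsilon x}$ for every $\epsilon>0$.*

*(iv) $p(x)\ge1/(5x)$ for large $x$.*

*Proof.* (i) The sequence $EZ(0,m)$ satisfies the renewal equation with kernel $EA(0,t)$, whose mass exceeds one. Hence it is unbounded. Choose $m$ and $R$ with $E\min(Z(0,m),R)\ge2$.

For $a>1$, let $\sigma$ be the first $k$ with $Z(0,k)\ge a$, and put $z_k=E[Z(0,k);\sigma>k]\le a$. By (2),

$$2z_k\le E[Z(0,k)\min(Z(k,k+m),R);\,\sigma>k]\le z_{k+m}+aR\,P(k<\sigma\le k+m).$$

Summing over $k\le n$ and letting $n\to\infty$ gives

$$\sum_kz_k\le ma(1+R).\tag{5}$$

By (4), $W$ is almost surely bounded on $\{\sigma=\infty\}$. Since $a$ is arbitrary, $\sup_kZ(0,k)=\infty$ has positive probability. By ergodicity, almost surely $\sup_kZ(s,k)=\infty$ for some $s$. Now (2) proves (i).

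(ii) Take $a=e$, so that $\sigma=\tau$. Splitting at the last contact before $\tau$ gives $EZ(0,\tau)\le e^\lambda\sum_kz_k$. Together with (4) and (5), this yields $P(\max_{k\le\tau}W_k\ge b)\le C/b$.

Condition on the layers up to $s=\tau_{j-1}$. The ratio $W_k/W_s$ is the weight of paths started from the probability distribution $W_s(\cdot)/W_s$. Divide it by the weight of paths started from $X_s$, which is the true likelihood ratio of the later responses. The quotient is a nonnegative martingale of mean one in the filtration of those responses. So it ever exceeds $b$ with probability at most $1/b$.

Hence the maximum of $W_k/W_s$ during the $j$th excursion exceeds $b^2$ with conditional probability at most $C/b$. Its fourth root has bounded conditional mean. Multiplying over $j\le v$ and using Markov's inequality proves (ii).

(iii) Given $a$, choose $m$ with $P(\max_{k\le m}L(0,k)\ge a)\ge1/2$. Let $r=\lceil(x+1)/a\rceil$. From any time before $\kappa_x$, a run of $r$ such successes forces an exit within $rm$ steps. So $E\kappa_x\le rm2^r$. Take $a$ large.

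(iv) By (1), $-L(k-1,k)$ has an exponential tail. For an integrable stopping time $\kappa$, Wald's identity then gives

$$E\big(-L(\kappa-1,\kappa)-x\big)_+\le Ce^{-\delta x}E\kappa.\tag{6}$$

Apply Lemma 3 to $\kappa_x$, using (iii) and (6). We obtain $0\ge1-p(x)-2xp(x)-o(1)$. ∎

### 5.2 Recovery: What does extra contrast buy?

**Lemma 6.** *Let $\beta$ be marginal and $\beta'>\beta$. Then*

$$P\big(x\le d<2x,\ L^+(0,\tau)<cx\big)\le Ce^{-cx}.$$

*Proof.* Let $Z^{\le m}(0,t)$ be the part of $Z(0,t)$ due to paths with at most $m=x/(2\lambda)$ contacts.

Fix $k<t$ and condition on the image up to time $k$. The road is at $y$ with probability $W_k(y)/W_k$. Let $M(y,z)$ be the probability that independent walks started at $y$ and $z$ agree after $t-k$ steps. The group structure gives $\sum_yM(y,z)=1$. Each later contact contributes a factor $e^\lambda$ to the mean weight. Therefore

$$E[Z^{\le m}(0,t);\,Z(0,k)\le e^{-x}]\le e^{\lambda m}\,E\sum_{y,z}\frac{e^{-x}}{W_k}\,W_k(z)\,M(y,z)=e^{-x/2}.$$

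On $\{d<2x\}$ we have $\tau=\kappa_{2x}$. By Lemma 5(iii), this is at most $e^{x/8}$ except with probability $Ce^{-cx}$. Sum the displayed bound over $k<t\le e^{x/8}$. Apart from probability $Ce^{-cx}$, the event $x\le d<2x$ then implies $Z^{\le m}(0,\tau)\le1$.

Since $Z(0,\tau)\ge e$, the paths with more than $m$ contacts have weight at least $1$. Hence $L^+(0,\tau)\ge um$. ∎

Let $T_\beta(a)$ be the first $k$ with $\log W_k\ge a$ at contrast $\beta$.

**Lemma 7.** *Let $\beta$ be marginal and $\beta'>\beta$. For large $a$,*

$$P\big(T_{\beta'}(ca\log a)>T_\beta(a)\big)\le Ca^{-1/2}.$$

*Proof.* The variables $\Lambda_j=L^+(\tau_{j-1},\tau_j)$ are i.i.d. and at least $1$. Lemma 5(iv) and Lemma 6, summed over dyadic ranges of depth, give $P(\Lambda_1\ge cx)\ge c/x$ for large $x$. Thus $E\min(\Lambda_1,\sqrt v)\ge c\log v$. Chebyshev's inequality for the truncated variables gives

$$P\Big(\sum_{j\le v}\Lambda_j<cv\log v\Big)\le Cv^{-1/2}.$$

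Take $v=\lfloor a/C_1\rfloor$. By Lemma 5(ii), $\tau_v<T_\beta(a)$ except with probability $e^{-v}$. By Lemma 4 and (2), except with probability $e^{-a}$,

$$\log W'_{\tau_v}\ge\log W^+_{\tau_v}-a\ge\sum_{j\le v}\Lambda_j-a.\qquad∎$$

**Proof of Theorem 1.** Boundedness of $W$ under $P$ is equivalent to $P\ll P_0$ on the infinite image. Absolute continuity is preserved when noise is added. So if boundedness fails at some $\lambda<\lambda_c$, it fails at every larger value. Failure also requires $e^\lambda\pi\ge1$. We may therefore choose marginal contrasts $\beta_0<\beta_1<\beta_2<\beta_3$.

Use the excursions of $\beta_0$. For large $D$, put $\rho(D)=1-p(2D)/p(D)$. Wait for the first excursion of depth at least $D$. Let $\sigma$ be the time at which that excursion either reaches depth $2D$ or ends. By Wald's identity and Lemma 5,

$$E\sigma=E\kappa_{2D}/p(D)\le C_\epsilon e^{\epsilon D}\quad\text{for every }\epsilon>0.$$

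With probability $\rho(D)$, this excursion ends before reaching depth $2D$. On that event, Lemmas 6 and 4 give $T_{\beta_1}(cD)\le\sigma$, apart from probability $Ce^{-cD}/p(D)$. Two applications of Lemma 7 give $T_{\beta_3}(cD\log^2D)\le\sigma$. Lemma 5(ii) at $\beta_3$ shows that order $D\log^2D$ excursions of $\beta_3$ have been completed by then.

Write $L_j$ for the reward at $\beta_j$. We have shown that

$$P\Big(\max_{k\le\sigma}L_3(0,k)\ge cD\log^2D\Big)\ge\rho(D)-CD^{-1/2}.\tag{7}$$

Next we bound the loss at $\sigma$. By (2) and (6), $E(L_0(0,\sigma))_-\le CD$. Apply Lemma 4 to the pair $\beta_0,\beta_3$ and put

$$\Xi=\log\sum_{k\ge1}k^{-2}\,Z^+(0,k)/Z'(0,k).$$

Then $Ee^\Xi\le2$, and $L_3(0,k)\ge L_0(0,k)-2\log k-\Xi$ for all $k\ge1$. Since $E\log\sigma\le\log E\sigma\le CD$, we get $E(L_3(0,\sigma))_-\le CD$.

Now stop when $L_3$ reaches the level in (7), or at $\sigma$ if that is earlier. Lemma 3 gives

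$$0\ge\big(\rho(D)-CD^{-1/2}\big)\,cD\log^2D-CD.$$

Hence $\rho(2^j)\le C/j^2$ for large $j$. The product of the ratios $p(2^{j+1})/p(2^j)$ is therefore positive. So $P(d=\infty)>0$, which contradicts Lemma 5(i).

This proves that $W$ is bounded for $\lambda<\lambda_c$. Absolute continuity then rules out tests with both errors tending to zero. Since $EW_n\le e^{\lambda n}$, the variables $(\log W_n)_+/n$ are uniformly integrable, so $E\log W_n=o(n)$. Applying this at a slightly larger $\lambda$ and using Lemma 1 gives $q_n\to0$.

For (b), choose $m$ with $a_m>0$. By (1) and (2), $EZ(0,m)^{-\delta}<\infty$. Hence $EZ(0,m)^{-s}<1$ for small $s>0$. By (2) again,

$$E_0W_n^{1-s}=EW_n^{-s}\le EZ(0,n)^{-s}\le Ce^{-cn}.$$

The two errors of the likelihood ratio test sum to $E_0\min(W_n,1)\le E_0W_n^{1-s}$.

Finally, $E\log W_n\ge a_n$. Also $E\log W_n=o(n)$ at $\lambda_c$, because $E\log W_n/n$ is $1/2$-Lipschitz in $\lambda$. Convexity in Lemma 1 gives (3). ∎

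Incidentally, (4) and part (b) show that $\lambda_c\ge\log(1/\pi)$. So the threshold is positive whenever two independent roads may never meet again.

## 6 The Order of the Transition: Does the accuracy jump?

Let $I_n$, $V_n$ and $B_n$ be the maxima of $i(s,t)$, $-L(s,t)$ and $L(s,t)$, respectively, over $0\le s\le t\le n$. By (2),

$$B_n\le L(0,n)+2V_n.\tag{8}$$

### 6.1 Slow Entropy Growth: When the road fades in

**Theorem 2.** *Assume (1) and $\lambda_c>0$. Suppose that*

$$\sum_j\exp\big(-R\,H_{2^j}^2/2^j\big)=\infty\quad\text{for every }R>0.$$

*This holds in particular if $H_n=o(\sqrt{n\log\log n})$. Then*

$$\lim_{\lambda\downarrow\lambda_c}\ \limsup_n\ q_n(\lambda)=0.$$

*Proof.* The hypothesis implies $H_n=o(n)$. Work first at $\lambda_c$, and put $\bar H=H_n+\log n$.

By Markov's inequality and Lemma 2(iii), $I_n\le10H_n+3\log n$ except with probability $0.1+1/n$. By Lemma 2(i), $V_n\le I_n+3\log n$ except with probability $1/n$. The same lemma and $a_n\le0$ give $EL(0,n)_+\le H_n+1$.

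Using (8), there is therefore $\Theta=C\bar H\ge12\log n$ such that, for large $n$,

$$P(I_n\le\Theta/4,\ B_n\le\Theta/4)\ge1/2.$$

Fix $\epsilon=2^{-r}$. Call a path *heavy* if it has more than $\epsilon n$ contacts. Call an interval *sparse at scale $n$* if the pinned posterior on each of its subintervals gives heavy paths probability less than $\epsilon$.

Lower the noise at the first $n$ positions of the road by $v=\Theta/(\beta\epsilon n)$. This multiplies the weight of every heavy path by at most $e^{-\Theta}$. Consider the event that $I_n\le\Theta/4$ and that heavy paths have weight at most $e^{-3\Theta/4}$ in every $Z(s,t)$ with $0\le s<t\le n$. It has probability at least $1/2$ under the shifted law. By Cauchy–Schwarz, it has probability at least $\frac14e^{-nv^2}$ under $P$.

By Lemma 2(i), all these rewards exceed $-I_n-\Theta/4$, except with probability $n^2e^{-\Theta/4}\le e^{-\Theta/12}$. When both events hold, heavy paths have pinned posterior probability at most $e^{-\Theta/4}$. Since $nv^2=o(\Theta)$, we conclude for large $n$ that

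$$P([0,n]\text{ is sparse at scale }n)\ge\tfrac18\exp(-C_\epsilon\bar H^2/n).$$

These probabilities have divergent sum over $n=2^j$, and hence over some residue class of $j$ modulo $r$. Within that class the windows $[\epsilon2^j,2^j]$ use disjoint layers. So there is $J$ such that, with probability greater than $1-\epsilon$, some window with $r\le j\le J$ is sparse at scale $2^j$. This event is defined by finitely many strict inequalities which are continuous in $\beta$. The bound therefore persists for $\lambda$ slightly above $\lambda_c$.

Call a time $k$ *good* if this event occurs for the layers after $k$. Given its first and last contacts in a window, a posterior sample follows the pinned posterior between them. Thus a good time begins an interval of length $2^j\le2^J$ in which the posterior expects at most $4\epsilon2^j$ contacts.

Cover $[0,N]$ from left to right by such intervals, advancing by one step at each time that is not good. This gives $Nq_N\le4\epsilon N+\epsilon N+2^J$. ∎

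### 6.2 Fast Entropy Growth: When the road appears at once

A *bit-flipping walk* lives on $\bigoplus_{j\ge1}\mathbb Z_2$. At each step it flips the coordinates independently, with probabilities $p_j\le1/2$. It satisfies (1) if $\sum p_j^{1-\delta}<\infty$.

**Theorem 3.** *Assume (1) and one of the following.*

*(a) $h>0$.*

*(b) There are $\alpha>1/2$ and $c_0>0$ with $H_{kn}\ge c_0k^\alpha H_n$ for all $k,n$. In addition, equipartition holds: $i(0,n)/H_n\to1$ in probability, and $P(i(0,n)\le c_0H_n)\le n^{-c_0}$ for large $n$.*

*(c) The walk is bit-flipping, $H_{kn}\ge c_0\sqrt k\,H_n$ for some $c_0>0$ and all $k,n$, and $H_n^2/(n\log\log n)\to\infty$.*

*Then there is $q_*>0$ such that $\liminf_nq_n\ge q_*$ for every $\lambda>\lambda_c$. In case (a) one can take $q_*=h/H_1$.*

By (3), it suffices to prove $K_\infty(\lambda)\ge q_*(\lambda-\lambda_c)/2$. In case (a) this follows from convexity, since $K_\infty(0)=-h$, $K_\infty(\lambda_c)=0$ and $\lambda_c\le2H_1$. We now prove (b). Case (c) is completed in the Appendix.

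Put $N=2^n$, and fix $\lambda=\lambda_n$ by the condition $a_N=0$. Then $\lambda_n\le2H_1$ and $\lambda_n\to\lambda_c$. *All constants and $o(\cdot)$ terms below are uniform in $n$.* Superadditivity gives

$$-H_m\le a_m\le2mH_m/N\qquad(m\le N).\tag{9}$$

For $j\le n$ define

$$x_j=-a_{2^j}/H_{2^j}\in[0,1],\qquad\eta_j=H_{2^j}/2^j.$$

Then $x_n=0$, and $\eta_j$ is nonincreasing.

We will repeatedly cut $[0,m]$ by a grid into at most $k$ cells, each of length at most $\lceil m/k\rceil$. For a path pinned at $s$ and $t$, record the loops that have a grid point in their interior. The rest of $[s,t]$ consists of *pieces*, at most one in each cell. There are at most $(m+1)^{2k}$ records, so for some record

$$L(s,t)\le\sum_{\rm pieces}L+\sum_{\rm loops}\log A+2k\log(m+1).\tag{10}$$

**Lemma 8.** *For every $p\ge2$ and $m\le N$, the $L^p$ norms of $I_m$, $V_m$ and $B_m$ are at most $C_pH_m$.*

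*Proof.* Subadditivity bounds $I_m$ by the sum of the informations of the cells, plus twice the largest value of $I$ on a cell. The Marcinkiewicz–Zygmund inequality gives

$$\|I_m\|_p\le kH_m+C_p\sqrt k\,\|I_{\lceil m/k\rceil}\|_p.$$

For $m\ge k$ we have $\sqrt k\,H_{\lceil m/k\rceil}\le Ck^{1/2-\alpha}H_m$. With $k$ fixed and large, induction proves the claim for $I_m$. Lemma 2(i) and a union bound give it for $V_m$.

Now (8) and (9) give $EB_m\le CH_m$. By Lemma 2(ii), the largest value of $(\log A)_+$ in $[0,m]$ has $L^p$ norm $O(\log(m+1))$. So (10) gives the same recursion for $B_m$, with $CkH_m$ as its first term. ∎

The next lemma shows that a small deficit at one scale forces small deficits at the scales just below it. This is where we use the convergence of $i(0,n)/H_n$.

**Lemma 9.** *For each fixed $r$, we have $x_{j-r}\le3x_j+o(1)$ as $j\to\infty$ with $j\le n$.*

*Proof. Step 1: loop costs are nearly deterministic.* Let $\mathcal E_m$ be the smallest nonnegative number such that, for all $0\le s<t\le m$,

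$$\log A(s,t)\le-H_{t-s}+\mathcal E_m,\qquad L(s,t)\ge-H_{t-s}-\mathcal E_m.$$

By Lemma 2, $\mathcal E_m$ is at most $\max|i(s,t)-H_{t-s}|$ plus a term of $L^2$ norm $O(\log m)$.

Move $s$ and $t$ to neighbouring grid points, inwards for an upper bound on $i$ and outwards for a lower bound. The error is controlled by the largest value of $I$ on a cell. By Lemma 8 with $p=4$, this has $L^2$ norm at most $Ck^{1/4-\alpha}H_m$. For the finitely many pairs of grid points, equipartition and Lemma 8 give $\|i-H\|_2=o(H_m)$. Letting $m$ and then $k$ tend to infinity gives $\|\mathcal E_m\|_2=o(H_m)$.

*Step 2: the reward is concentrated.* For a cell $(u,v]$, define

$$\tilde L=\log\sum_{0\le s\le u,\ v\le t\le m}Z(0,s)\,e^{-H_{t-s}}\,Z(t,m).$$

This does not depend on the layers in the cell. By (2), $L(0,m)\ge\tilde L-\mathcal E_m-2\log(m+1)$.

For the other direction, split a path at its last contact $s\le u$ and its first contact $t\ge v$. Between them it is either one loop, or a loop followed by a piece inside the cell and another loop. Subadditivity of $H$ gives

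$$L(0,m)\le\tilde L+B({\rm cell})+H_{v-u}+2\mathcal E_m+2\log(m+1).$$

The Efron–Stein inequality now yields

$${\rm Var}\,L(0,m)\le k\big(CH_{\lceil m/k\rceil}+o(H_m)\big)^2.$$

Since $\alpha>1/2$ and $k$ is arbitrary, ${\rm Var}\,L(0,m)=o(H_m^2)$.

*Step 3: positive rewards are negligible.* Move the endpoints outwards to a grid as in Step 1, now using the bound on $V$. Step 2 and (9) give $EB_m\le2mH_m/N+o(H_m)$.

Apply this to the cells in (10), with $M\le N$ and $k$ both powers of two. We get $EB_M\le2H_{M/k}+o(H_M)$. Since $k$ is arbitrary, $EB_M=o(H_M)$.

*Step 4: comparison of scales.* Take $M=2^j$, $k=2^r$ and $\ell=M/k$. Put $w=\eta_{j-r}/\eta_j\in[1,k]$.

Use (10) for $L(0,M)$. Let $\Pi$ be the sum of the rewards of the pieces. Let $S$ be the sum of $H_b$ over the lengths $b$ of the recorded loops. Up to errors of mean $o(H_M)$, we have $L(0,M)\le\Pi-S$ and $\Pi\le0$.

The grid cuts a loop of length $b$ into at most $b/\ell+2$ fragments. Each has reward at least $-H_{\min(b,\ell)}-\mathcal E_M$. Concavity of $H$ gives $(b/\ell+2)H_{\min(b,\ell)}\le3wH_b$. Hence, up to the same errors,

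$$\sum_{\rm cells}L\ \ge\ \Pi-3wS\ \ge\ 3w\,L(0,M).$$

Take expectations and divide by $kH_\ell=wH_M$. ∎

We now measure the competition from long loops. Extend the layers to negative times. For a time $m$ and $j\ge1$, put

$$R_j=\sum_{s<m<t,\ \ 2^{j-1}<t-s\le2^j}\frac{A(s,t)}{Z(s,m)\,Z(m,t)},\qquad\phi_j=P(R_j>2^{-j})^{1/2}.$$

The law of $R_j$ does not depend on $m$.

For $j\ge2$, each loop in the sum contains one of the two intervals of length $2^{j-2}$ adjacent to $m$. Put $\theta=c_0/16$. If both intervals have information at least $c_0H_{2^{j-2}}$, then both have information at least $4\theta H_{2^j}$. Lemma 2(ii), Lemma 2(iii) and Markov's inequality give

$$\phi_j^2\le2P\big(i(0,2^{j-2})\le c_0H_{2^{j-2}}\big)+C8^je^{-2\theta H_{2^j}}+2P\big(V_{2^j}\ge\theta H_{2^j}\big).\tag{11}$$

Lemmas 2 and 8 give $\|\log(1+R_j)\|_2\le CH_{2^j}$. Therefore $E\log(1+R_j)\le2^{-j}+C\phi_jH_{2^j}$.

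For $m=2^j$, splitting at time $m$ and using (2) gives

$$Z(0,2m)\le Z(0,m)\,Z(m,2m)\Big(1+\sum_{l\le j+1}R_l\Big).$$

Take expected logarithms, divide by $2m$, and sum over $j=k,\dots,n-1$. Since $a_N=0$,

$$x_k\eta_k\le2^{-k}+C\sum_{k\le j\le n}\phi_j\eta_j+C2^{-k}\sum_{j<k}\phi_jH_{2^j}.\tag{12}$$

**Lemma 10.** *There are $\epsilon_0>0$ and $C_2$ with the following property. If $\epsilon\le\epsilon_0$ and $x_j\le\epsilon$ for $j_1\le j\le n$, then*

$$x_j\le\epsilon^2\quad\text{and}\quad\phi_j\le\epsilon^2\qquad\text{for }j_1+C_2\log(1/\epsilon)\le j\le n.$$

*Proof.* Cut $[0,2^j]$ into $2^r$ equal cells. Then $V_{2^j}$ is at most the sum of three terms:

- the total mean deficit $2^jx_{j-r}\eta_{j-r}$;
- twice the largest absolute partial sum of the centred cell rewards;
- twice the largest value of $V$ on a cell.

By Lemma 8 and the inequalities of Doob and Marcinkiewicz–Zygmund, the last two terms have $L^p$ norm at most $C_p2^{-r(\alpha-1/2)}H_{2^j}$. Taking $p$ large and using (11), we find

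$$x_{j-r}\eta_{j-r}\le\theta\eta_j/2\quad\Longrightarrow\quad\phi_j\le C2^{-cj}+C2^{-4r}.\tag{13}$$

Put $w=\lfloor\log_2(\theta/4\epsilon)\rfloor$. Choose $j_2=j_1+O(\log(1/\epsilon))$ with $j_2\ge j_1+w$ and $2^{-cj_2}\le\epsilon^4$.

Suppose $j\ge k\ge j_2$ and $\eta_j\ge\eta_k/2$. Since $\eta_{k-w}\le2^w\eta_k$, we may apply (13) with $j-r=k-w$. This gives

$$\phi_j\le C\epsilon^42^{-c(j-k)}.$$

In particular $\phi_j\le C\epsilon^4$ for all $j\ge j_2$.

For $k\ge j_2$, divide $[k,n]$ into consecutive maximal runs in which $\eta$ stays at least half its first value. The first values decrease geometrically. Hence $\sum_{j\ge k}\phi_j\eta_j\le C\epsilon^4\eta_k$. Substituting in (12) gives

$$x_k\le C\epsilon^4+C2^{-\alpha(k-j_2)},$$

which proves the lemma. ∎

**Proof of Theorem 3(b).** Fix $\epsilon<\min(\epsilon_0/4,1/16)$. Let $j_*$ be the largest index with $x_{j_*}>\epsilon$, if there is one. Then $j_*<n$.

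If $j_*$ is large, Lemma 9 applied at $j_*+1$ gives $x_j\le4\epsilon$ for all $j$ from $j_*-\lceil C_2\log(1/4\epsilon)\rceil$ to $n$. Lemma 10 then gives $x_{j_*}\le16\epsilon^2<\epsilon$, a contradiction. So $j_*$ is bounded uniformly in $n$.

Iterating Lemma 10 gives $\phi_j\le C2^{-cj}$ for $j\le n$.

Consider the pinned posterior on $(0,N]$. By (2), the probability that a given time is interior to a loop with length in $(2^{j-1},2^j]$ is at most $\min(R_j,1)$. Its expectation is at most $2^{-j}+\phi_j^2$. Choose $j_3$, independently of $n$, so that these bounds sum to at most $1/2$ over $j>j_3$.

On average, at least half of the times then belong to loops of length at most $2^{j_3}$. So the expected number of contacts is at least $N2^{-j_3-1}$. Lemma 1 gives, for $\lambda\ge\lambda_n$,

$$K_\infty(\lambda)\ge a_N(\lambda)/N\ge2^{-j_3-2}(\lambda-\lambda_n).$$

Let $n\to\infty$. ∎

## 7 Discussion

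We first apply the criteria to some examples.

**Planar roads.** In the geometry of Geman and Jedynak, each arc turns by $0$ or $\pm5$ degrees. Identify an arc with a rigid motion of the plane. There are 72 directions, so only polynomially many arcs are reachable in $n$ steps and $H_n=O(\log n)$. Theorem 2 excludes a jump at any positive threshold. On the tree with the same three turns, $h=H_1$, and the accuracy jumps from zero to one.

**Bit-flipping walks.** Suppose the number of coordinates with $p_j\ge1/n$ is regularly varying with index in $(0,1)$. Then $H_n$ has the same order as this number, and $\pi<1$. For $H_n\asymp n^\alpha$, there is a jump exactly when $\alpha>1/2$. For $H_n\asymp\sqrt n(\log\log n)^a$, there is no jump when $a<1/2$ and there is one when $a>1/2$.

**Lamplighter walks.** Take the walk on $\mathbb Z_2\wr\mathbb Z^d$ which makes simple random walk steps and randomizes the lamps at both ends of each step. For $d=1$ we have $H_n=O(\sqrt n)$, and there is no jump. For $d\ge3$ we have $h>0$ [16], and there is a jump. For $d=2$ we have $h=0$, but condition (b) holds, as shown in the Appendix. So a jump does not require positive Avez entropy.

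The results have limitations. The responses are Gaussian, and there is a separate response for each step and state. The latter is natural when the road advances steadily along one image coordinate, and is an idealization otherwise. We do not decide detectability at $\lambda_c$ itself. Theorems 2 and 3 also do not cover every walk. In particular, we do not know whether equipartition can be removed from (b).

## 8 Conclusion

Allowing paths to rejoin preserves the existence of a single threshold for every random walk model satisfying (1) with Gaussian responses. When the Avez entropy is positive it also preserves the jump in accuracy, in agreement with the suggestion of [1]. When the entropy grows more slowly than $\sqrt{n\log\log n}$, as it does for roads in the plane with finitely many directions, the tree predicts the wrong kind of transition.

## Appendix

**Proof of Theorem 3(c).** Keep the notation of section (6.2), with $\alpha=1/2$ and $c_0\le1/2$.

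Describe a path by its difference $D_k=\gamma_k-X_k$ from the road. Its weight depends on $\xi_k$ only through the factor $\mu(D_k-D_{k-1}+\xi_k)$. Checking each coordinate shows that $\mu(a+b)\ge\mu(a)\mu(b)$. So replacing $\xi_k$ by $0$ changes $L(0,m)$ by at most $-\log\mu(\xi_k)$, which has an exponential tail.

Given the road, $L(0,m)$ is a $\beta\sqrt m$-Lipschitz function of the noise. Gaussian concentration, together with Bernstein's martingale inequality for $E[L\mid X]$, gives

$$P(|L(0,m)-a_m|\ge t)\le Ce^{-c\min(t^2/m,\,t)}.\tag{14}$$

Taking $\beta=0$ gives the same bound for $i(0,m)-H_m$.

Let $m=2^j\le N$. Any subinterval of $[0,m]$ is a union of dyadic blocks, at most two of each length. Apply (14) to the blocks of length $2^k$ with $t=y\sqrt m\,2^{-(j-k)/4}$, where $y\ge1$. A union bound gives

$$P\Big(V_m\ge2\sum_{k\le j}x_kH_{2^k}+Cy\sqrt m\Big)\le Ce^{-cy^2}+Ce^{-cym^{1/4}}.\tag{15}$$

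The same holds for $I_m$ with each $x_k$ replaced by $1$.

Since $\sum_{k\le j}H_{2^k}\le CH_m$, these bounds, with (8), (9) and (14), prove Lemma 8. In Lemma 9, (14) supplies the convergence of $i(0,m)/H_m$ and replaces Step 2. The other steps are unchanged.

Now fix a small $\epsilon$ and suppose $x_j\le\epsilon$ on $[j_1,n]$. For $j\ge j_1+C$ we have $2\sum_{k\le j}x_kH_{2^k}\le\theta H_{2^j}/2$. Then (11), (14) and (15) give

$$\phi_j\le\bar\phi_j:=C\exp(-cH_{2^j}^2/2^j)+C\exp(-c2^{j/4}).$$

The sequence $\bar\phi_j$ is summable by hypothesis. From (12),

$$x_k\le C\sum_{j\ge j_1}\bar\phi_j+C2^{-(k-j_1)/2}\qquad(j_1\le k\le n).$$

Once $j_1$ is large, this is at most $\epsilon^2$ for $k\ge j_1+C\log(1/\epsilon)$. That is all that was needed to bound $j_*$. The rest of the proof of (b) uses only a summable bound on $\phi_j$, which we have. ∎

**The planar lamplighter.** Let $\mathcal R_n$ be the range of the base walk. We use two known facts:

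- $E|\mathcal R_n|\sim\pi n/\log n$, where $\pi$ now denotes the usual constant, and $|\mathcal R_n|/E|\mathcal R_n|\to1$ in probability [18].
- The entropy of $\mathcal R_n$ is $O(n/\log^2n)$ [19].

Given the base walk, the lamps on $\mathcal R_n$ are uniform. Hence $H_n\sim E|\mathcal R_n|\log2$, and the growth condition in (b) holds.

The likelihood ratio argument of Lemma 2(i) gives $i(0,n)\ge|\mathcal R_n|\log2-a$ except with probability $e^{-a}$. Since $i(0,n)$ has mean $H_n$, it follows that $i(0,n)/H_n\to1$ in probability.

It remains to bound the lower tail. Put $M=n/(C'\log n)$ and $T=\lceil C''M\rceil$. From any start, the walk hits a given site during $[T,2T]$ with probability at most $C/\log T$. Indeed, the expected number of visits during $[T,3T]$ is bounded, while a hit produces order $\log T$ visits on average.

Take $C''$ large. As long as the range has at most $M$ sites, each stretch of $2T$ steps then adds at least $T/(2\log T)$ new sites with conditional probability at least $1/2$. There are about $C'\log n/(2C'')$ stretches, and about $2\log n/C''$ successes suffice to exceed $M$. For large $C'$, a binomial tail bound gives $P(|\mathcal R_n|\le M)\le n^{-c}$. This completes the verification of (b).
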